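\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rew}{\mathtt{Rew}}
\newcommand{\optadv}{\mathtt{Opt}_{\mathtt{Adv}}}
\newcommand{\optstoc}{\mathtt{Opt}_{\mathtt{Stoc}}}
\newcommand{\ra}{\rho_{\mathtt{Adv}}}
\newcommand{\rh}{\rho_{\mathtt{Hull}}}
\newcommand{\ah}{\alpha_{\mathtt{Hull}}}
\newcommand{\AlgP}{\mathtt{Alg}_{\mathtt{P}}}
\newcommand{\Static}{\mathtt{Static}}
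\newcommand{\Block}{\mathtt{Block}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\title{A Safe Strategy Is Not Needed!\\
Optimal Competitive Ratios for Bandits with General Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with general long-term constraints, known best-of-both-worlds algorithms collect a fraction $\rho/(1+\rho)$ of the adversarial optimum. Here $\rho$ is the margin by which one fixed strategy satisfies the constraints of every round. We show that no such strategy is needed. It suffices that every average of the inputs has its own feasible strategy, and this condition is also necessary. We give a single algorithm that, for every set of inputs meeting the condition strictly, attains the best competitive ratio available to a learner who knows that set. This ratio is never below $\rho/(1+\rho)$, and it can be a constant when $\rho\le0$. The algorithm has $\tO(\sqrt T)$ violations, $\tO(\sqrt T)$ stochastic regret, and additive error $\tO(\sqrt T)$ with respect to the old ratio. With respect to the new ratio its additive error is $\tO(T^{5/6})$, and a variant without the $\sqrt T$ guarantees has error and violations $\tO(T^{3/4})$. We prove that the exponent $3/4$ is optimal against oblivious adversaries. Against adaptive adversaries, the exponent $5/6$ is optimal among algorithms that keep the $\sqrt T$ guarantees.
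\end{abstract}

\section{Introduction}

A learner takes decisions $x_1,\dots,x_T$ from a set $\cX$. After decision $x_t$ it sees only the reward $f_t(x_t)\in[0,1]$ and the cost vector $g_t(x_t)\in[-1,1]^m$. It wants a large total reward, subject to $\sum_t g_t(x_t)\le0$ up to a sublinear error. Costs may have either sign, so the model includes covering constraints as well as the packing constraints of bandits with knapsacks \cite{bwk,advbwk}.

Bernasconi, Castiglioni and Celli \cite{bcc} give a primal-dual method for this problem that handles both stochastic and adversarial inputs. In the adversarial case they assume a \emph{safe strategy}, whose cost is at most $-\ra<0$ for every constraint in every round. With $K$ actions, and without knowing $\ra$, their method has violations $\tO(m^2\sqrt{KT}/\ra)$ and reward at least
\[
\frac{\ra}{1+\ra}\,\optadv-\tO\big(m^2\sqrt{KT}/\ra^2\big),
\]
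where $\optadv$ is the reward of the best fixed action. They also show that the ratio cannot be improved as a function of $\ra$.

However, $\ra$ can misjudge a problem badly. Suppose that long-run supply must stay close to a fluctuating demand. No fixed supply level is right in every round, so $\ra$ may be negative and the guarantee says nothing. Yet every average demand can be met. In this paper we determine the ratio that is actually attainable, and the rate at which it can be approached.

\subsection{Technical Challenges}

Without a safe strategy, the strategy that compensates for past violations depends on which constraints are violated. The primal algorithm must therefore relearn it as the multipliers move. Frequent restarts achieve this, but they lose far more than $\sqrt T$ on the instances that existing methods already solve. A learner that keeps the existing guarantees has to find out whether restarts pay off while risking only $\tO(\sqrt T)$ reward.

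Lower bounds face the opposite difficulty. One would like to hide a new good action every few rounds. Done directly, this makes the average of the inputs infeasible, so the instance is no longer admissible. Each hidden action must matter only for a tiny region of multipliers, and the learner must be unable to avoid these regions.

\subsection{Contributions}

We use two parameters of the convex hull of the inputs (Definition~\ref{def:hull}). The margin $\rh$ is the worst Slater parameter in the hull. The ratio $\ah$ is the worst ratio in the hull between the constrained and the unconstrained optimum. They satisfy $\rh\ge\ra$ and $\ah\ge\rh/(1+\rh)$. Even a learner who knows the set of possible inputs needs $\rh\ge0$ and cannot beat $\ah$ (Proposition~\ref{prop:opt}).

Our main result is Theorem~\ref{thm:main}. It holds on any decision space with a $\sqrt T$-regret primal algorithm, which need not be weakly adaptive or scale-free. For $K$ actions and $\eps=\widetilde\Theta((K/T)^{1/6})$, one algorithm guarantees the following with high probability.
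\begin{itemize}
\item If $\rh\ge\eps$, the violations are $\tO(\sqrt{KT})$ and the reward is at least
\[
(1-\eps/\rh)\,\ah\,\optadv-\tO(K^{1/6}T^{5/6}).
\]
\item If $\ra\ge0$, or the inputs are stochastic and feasible, the guarantees of \cite{bcc} hold with all error terms reduced to $\tO(\sqrt{KT})$.
\end{itemize}
The first item improves the leading term of the adversarial guarantee. The second shows that nothing is lost in exchange: up to logarithmic factors, it matches the regret and violation bounds of \cite{bccf}.

Theorem~\ref{thm:lower} shows that the better ratio cannot be had at rate $\sqrt T$. Error or violations $\widetilde\Omega(T^{3/4})$ are unavoidable, which Theorem~\ref{thm:block} matches. An algorithm that keeps the $\sqrt T$ guarantees against adaptive adversaries has error $\widetilde\Omega(T^{5/6})$, which Corollary~\ref{cor:mab} matches.

\section{Related Work}

\xhdr{General constraints.}
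The ratio $\rho/(1+\rho)$ was obtained in \cite{unifying} for a known margin and in \cite{bcc} for an unknown one. For $K$ actions, Bernasconi et al.\ \cite{bccf} reduce the error terms to $\tO(\sqrt{KT})$, with the margin measured on a single safe action. Recent bounds that depend on the corruption or variation of the inputs appear in \cite{stradi,flux}. A time-varying safe action suffices when each input is seen before acting \cite{chiefari}. We allow arbitrary variation and no lookahead.

\xhdr{Approachability.}
Feasibility of every average input is Blackwell's condition \cite{blackwell}. Mannor, Tsitsiklis and Yu \cite{mty} use it for constrained learning in a known game with full feedback, where rate $\sqrt T$ is attainable \cite{response}. Adapting to the hull of the inputs that actually occur is the idea of opportunistic approachability \cite{opportunistic}. For that problem with full feedback, Marinov et al.\ \cite{marinov} obtain cumulative error $T^{3/4}$ efficiently and $T^{2/3}$ inefficiently. Freezing a dual direction on a block and restarting a regret minimizer goes back at least to \cite{mps}. Related window benchmarks are studied in \cite{cautious,braverman}. Our subroutine $\Block$ is a bandit version of these schemes. What is new is its combination with the $\sqrt T$ guarantees, and the two matching lower bounds.

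\xhdr{Other related works.}
Exponential multipliers are used in \cite{sinha}, and \cite{yu} regularizes the dual update to dispense with Slater's condition. Our subroutine $\Static$ is in the same spirit, and uses a running-maximum identity of Az\'ema--Yor type \cite{azema}. Our combination step draws on asymmetric hedging \cite{evendar,sani} and on importance-weighted aggregation of bandit algorithms \cite{corral}. Random walks underlie the bandit lower bound of \cite{dekel}. Comparing integers through fingerprints of their prefixes is a standard idea in communication complexity \cite{nisan}.

\section{Preliminaries}

An \emph{input} is a pair $f:\cX\to[0,1]$, $g:\cX\to[-1,1]^m$. For $\xi\in\Delta(\cX)$ we write $f(\xi)$ and $g(\xi)$ for expectations under $\xi$. An inequality between a vector and a scalar is meant in every coordinate. We assume that the maxima below are attained, as they are for finite $\cX$. Let
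\[
\Rew=\sum_{t\le T}f_t(x_t),\qquad
V(t)=\max_{i\le m}\sum_{s\le t}g_{s,i}(x_s),\qquad
\overline V=\max_{0\le t\le T}V(t).
\]
Fix $\delta\in(0,1)$. The notation $\tO$ hides factors polylogarithmic in $mT/\delta$, and in $K$ when there are $K$ actions.

\begin{assumption}\label{ass:primal}
We are given a bandit algorithm $\AlgP$ and a number $\kappa\ge\ln(12T/\delta)$ with the following property. Against adaptively chosen utilities $u_r:\cX\to[0,1]$, with probability at least $1-\delta/(2T)$,
\[
\max_{x\in\cX}\sum_{r\le s}\big(u_r(x)-u_r(x_r)\big)\le\sqrt{\kappa s}
\qquad\text{for all }s\le T.
\]
We write $R=\sqrt{\kappa T}$.
\end{assumption}

\subsection{Baselines}

\paragraph{Adversarial Setting}
The inputs are fixed in advance, unless we say that the adversary is \emph{adaptive}. In that case the input of round $t$ may depend on earlier rounds. Following \cite{bcc}, let
\[
\optadv=\max_{x\in\cX}\sum_{t\le T}f_t(x),\qquad
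\ra=\max_{\xi\in\Delta(\cX)}\min_{t,i}\big(-g_{t,i}(\xi)\big),
\]
and let $x^*$ attain $\optadv$.

\begin{definition}\label{def:hull}
For a set $\cG$ of inputs, let
\[
\rho(\cG)=\inf_{(f,g)\in\operatorname{conv}\cG}\ \max_{\xi\in\Delta(\cX)}\ \min_i\big(-g_i(\xi)\big).
\]
If $\rho(\cG)\ge0$, let $\alpha(\cG)$ be the largest $\alpha\in[0,1]$ such that every $(f,g)\in\operatorname{conv}\cG$ admits a $\xi$ with $g(\xi)\le0$ and $f(\xi)\ge\alpha\max_xf(x)$. We write $\rh$ and $\ah$ for these values when $\cG=\{(f_t,g_t):t\le T\}$.
\end{definition}

The learner knows none of $\ra$, $\rh$, $\ah$.

\paragraph{Stochastic Setting}
The inputs are i.i.d.\ with mean $(\bar f,\bar g)$, and the baseline is $\optstoc=T\max\{\bar f(\xi):\bar g(\xi)\le0\}$. We assume only that this program is feasible.

\section{On Best-Of-Both-Worlds Guarantees}\label{sec:bobw}

We first show that the hull parameters mark the limit of what any learner can do. Omitted proofs are in the appendix.

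\begin{proposition}\label{prop:opt}
We have $\rh\ge\ra$, and $\ah\ge\rh/(1+\rh)$ whenever $\rh\ge0$. Moreover, let $\cX$ and $\cG$ be finite, and consider an algorithm that knows $\cG$ and has $\E[V(T)]\le o(T)$ uniformly over sequences from $\cG$. Then $\rho(\cG)\ge0$, and for every $\alpha\in(\alpha(\cG),1]$ there are sequences from $\cG$ with $\E[\Rew]\le\alpha\optadv-\Omega(T)$.
\end{proposition}

Every sequence from $\cG$ has $\ah\ge\alpha(\cG)$. An algorithm with ratio $\ah$ is therefore optimal for all sets $\cG$ at once. The gain over $\ra/(1+\ra)$ can be unbounded.

\begin{example}
Let $\cX=\{0,1\}$ be the amount supplied, and let the demand $d_t\in\{0,1\}$ take both values. For a tolerance $r\in(0,1]$, set
\[
g_t(x)=\tfrac12\big(x-d_t-r,\ d_t-x-r\big).
\]
The safest fixed strategy is uniform, so $\ra=(2r-1)/4$. Any average demand can be matched exactly, so $\rh=r/2$. As $r$ decreases to $1/2$, the ratio of \cite{bcc} tends to zero, while $\ah\ge1/5$. For $r<1/2$ there is no safe strategy, and still $\ah\ge r/(2+r)$.
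\end{example}

This is consistent with the lower bound of \cite{bcc}, which uses one constraint. For $m=1$ and finite $\cX$, the minimax theorem gives $\rh=\ra$.

The next theorem limits the rate at which the better ratio can be approached. Note that $\rho=1/7$ gives $\rho/(1+\rho)=1/8$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all large $T$ there are $K=O(\log^5T)$ and $m=O(\log T)$ such that the following holds for every algorithm on $K$ actions and $m$ constraints.
\begin{enumerate}
\item[(a)] Let $B\ge0$. If $\E[V(T)]\le B$ and $\E[\optadv/8-\Rew]\le B$ on every fixed sequence with $\rh\ge1/7$, then $B=\widetilde\Omega(T^{3/4})$.
\item[(b)] Let $B\in[\sqrt T,T]$. Suppose that $\E[\overline V]\le B$ and $\E[\optadv/8-\Rew]\le B$ against every adaptive adversary that ensures $\ra\ge1/7$. Then one such adversary forces
\[
\E\Big[\frac{\rh}{1+\rh}\optadv-\Rew\Big]\ge\widetilde\Omega\big(T/B^{1/3}\big)-2B.
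\]
For $B=\tO(\sqrt T)$, the right-hand side is $\widetilde\Omega(T^{5/6})$.
\end{enumerate}
\end{theorem}

In the hard instances the learner can exchange cost between constraints at prices that follow a random walk. Every price vector carries a hidden sign, and guessing it wrongly has a small cost. For given multipliers, one fixed strategy guesses correctly at the nearest price and makes a profitable exchange at all other prices. This keeps the hull feasible. The learner gains nothing from exchanges because prices form a martingale, and it meets a new sign at each step of the walk.

\section{Lagrangian Framework}\label{sec:framework}

We use two primal-dual subroutines. Each sees only the rounds assigned to it, and each may declare \emph{failure} and stop. Their guarantees hold on a \emph{clean event} of probability at least $1-\delta$, defined in Appendix~\ref{app:framework}.

\subsection{With a Safe Strategy}

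Call $\xi$ \emph{safe} if $g_t(\xi)\le0$ for all $t$ in the adversarial setting, or if $\bar g(\xi)\le0$ in the stochastic setting.

The subroutine $\Static$ keeps the total cost $U_s\in\mathbb R^m$ of its first $s$ rounds. With $H=22R$, it sets
\[
\Phi_s=\frac1m\sum_ie^{U_{s,i}/H},\qquad
A_s=\max_{0\le r\le s}\sqrt{\Phi_r},\qquad
\lambda_{s,i}=\frac{e^{U_{s-1,i}/H}}{mA_{s-1}}.
\]
Thus $A_s\ge1$ and $\|\lambda_s\|_1\le A_{s-1}$. Let $\Lambda_s$ be the smallest power of two that is at least $A_{s-1}$. The decision comes from $\AlgP$, which is restarted whenever $\Lambda_s$ changes. It is fed the utility $(f_s-\ip{\lambda_s}{g_s}+\Lambda_s)/(3\Lambda_s)\in[0,1]$. The subroutine fails as soon as $A_s>45T$.

\begin{lemma}\label{lem:static}
The violations of $\Static$ are $O(R\log(mT))$ at all times. For a fixed safe $\xi$, on the clean event, $\Static$ never fails and $\sum_{r\le s}(f_r(\xi)-f_r(x_r))\le44R$ for all $s$. This remains true if each reward function is multiplied by a factor in $[0,1]$ chosen before the round.
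\end{lemma}

\subsection{A Safe Strategy Is Not Needed!}

The subroutine $\Block(\eps)$, for $\eps\in(0,1]$, has parameters $n=\lceil16\kappa/\eps^2\rceil$ and $H'=8n/\eps$. Its rounds are divided into blocks. If its total cost so far is $U$, its potential is
\[
\Psi=\frac{H'}m\sum_ie^{U_i/H'}.
\]
At the start of a block it fixes $\lambda_i=e^{U_i/H'}/m$. During the block it runs a new copy of $\AlgP$ on the utilities $(f_t-\ip\lambda{g_t}+\|\lambda\|_1)/(1+2\|\lambda\|_1)$.

Let $I_j$ be the $j$-th block and $n_j=|I_j|$. The \emph{net gain} $Z_j$ is the reward collected on $I_j$ minus the increase of $\Psi$ over $I_j$. The subroutine fails at the end of block $j$ if $Z_j<-\eps n_j$. Since $\Psi$ is positive and starts at $H'$, its reward on the first $J$ blocks is at least
\begin{equation}\label{eq:net}
\textstyle\sum_{j\le J}Z_j-H'.
\end{equation}

\begin{lemma}\label{lem:block}
Suppose that all blocks have at most $4n$ rounds. Then the violations of $\Block(\eps)$ are $O(H'\log(mT))$ at all times. On the clean event, if $n_j\ge n$, every $\xi$ with $\sum_{t\in I_j}g_t(\xi)\le-\eps n_j$ satisfies
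\[
\textstyle Z_j\ge\sum_{t\in I_j}f_t(\xi)-\eps n_j.
\]
In particular, if $\rh\ge\eps$ and $\beta=(1-\eps/\rh)\ah$, then
\begin{equation}\label{eq:blockgain}
\textstyle Z_j\ge\beta\sum_{t\in I_j}f_t(x^*)-\eps n_j,
\end{equation}
and the subroutine does not fail on block $j$.
\end{lemma}

A block need not consist of consecutive rounds, because the average of any set of inputs lies in the hull. Used alone, $\Block$ matches Theorem~\ref{thm:lower}(a).

\begin{theorem}\label{thm:block}
Let $\eps_0=(\kappa/T)^{1/4}\le1/2$. Run $\Block(\eps_0)$ on consecutive blocks of length $n$, feeding it the costs $g_{t,i}/2-\eps_0$. If $\rh\ge0$, then with probability at least $1-\delta$,
\[
\overline V=\tO(\kappa^{1/4}T^{3/4})
\qquad\text{and}\qquad
\Rew\ge\ah\optadv-O(\kappa^{1/4}T^{3/4}).
\]
\end{theorem}

\section{Self-Financing Lemma}\label{sec:self}

We now assign each round at random to one of the two subroutines. The odds of choosing $\Block$ start at $R/T$, where its use is affordable whatever it earns. They grow only when $\Block$ outperforms $\Static$, so that its past gains cover the risk of using it more.

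\begin{framed}
\noindent\textbf{Algorithm 1.}
Set $\eps=(\kappa/T)^{1/6}$, $q=\eps^3$, $W=400\eps T$ and $o_1=q$. Keep one instance of $\Block(\eps)$, with its parameter $n$, and instances $\Static_0,\Static_1,\dots$ of $\Static$. All instances keep their state between epochs. For epochs $j=1,2,\dots$:
\begin{enumerate}
\item The epoch lasts $\ell_j=\lceil2n(1+o_j)/o_j\rceil$ rounds. Each round goes to $\Block$ independently with probability $o_j/(1+o_j)$. These $n_j$ rounds form its block $I_j$.
\item The other rounds go to $\Static_k$ with $k=\lceil\log_2(1+o_j)\rceil$. It is fed the true costs, and the rewards multiplied by $(1+o_j)/2^k$. Let $Y_j$ be its unscaled reward in the epoch.
\item At the end of the epoch, set
\[
C_j=\min\{Z_j,n_j\}-\eps n_j,\qquad
D_j=C_j/o_j-Y_j,\qquad
o_{j+1}=\max\{q,\ o_je^{D_j/W}\}.
\]
\end{enumerate}
The epochs stop at the first failure. If $\Block$ failed, the remaining rounds go to $\Static_0$, with unscaled rewards. If some $\Static_k$ failed, they go to a new instance of $\Block(\eps)$ with consecutive blocks of length $n$. After a second failure, they go to the algorithm of Theorem~\ref{thm:block}.
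\end{framed}

Note that $R=\eps^3T$. We assume from now on that $\eps\le1/400$. Otherwise $R=\Omega(T)$, and Theorem~\ref{thm:main} holds for any algorithm.

Let $J$ be the number of epochs completed without a failure. Let $\bar o=\max_{j\le J+1}o_j$ and $N_{\mathtt B}=\sum_{j\le J}n_j$.

\begin{lemma}[Self-financing lemma]\label{lem:self}
If $n_j\le4n$ for all $j\le J$, then
\begin{enumerate}
\item[(a)] $\sum_{j\le J}(C_j-o_jY_j)\ge-6R(1+\bar o)$;
\item[(b)] $\eps N_{\mathtt B}\ge200R\,\bar o-R$ and $\bar o\le1/\eps$;
\item[(c)] $\sum_{j\le J}D_j\le4W\ln(1/\eps)$.
\end{enumerate}
\end{lemma}

Part (a) bounds the loss from giving rounds to $\Block$, and part (c) the loss from giving rounds to $\Static$. The amount $\eps n_j$ withheld from $C_j$ forms a reserve. By part (b), this reserve pays for the error terms that grow with $\bar o$.

\section{General Guarantees}\label{sec:general}

\begin{theorem}\label{thm:main}
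Under Assumption~\ref{ass:primal}, Algorithm~1 satisfies the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] In the adversarial setting with $\rh\ge\eps=(\kappa/T)^{1/6}$, we have $\overline V=\tO(\sqrt{\kappa T})$ and
\[
\Rew\ge\Big(1-\frac\eps\rh\Big)\ah\optadv-\tO(\kappa^{1/6}T^{5/6}).
\]
\item[(ii)] In the adversarial setting with $\rh\ge0$, we have $\overline V=\tO(\kappa^{1/4}T^{3/4})$ and
\[
\Rew\ge\frac{\rh}{1+\rh}\optadv-\tO(\kappa^{1/6}T^{5/6}).
\]
\item[(iii)] In the adversarial setting with $\ra\ge0$, we have $\overline V=\tO(\sqrt{\kappa T})$ and
\[
\Rew\ge\frac{\ra}{1+\ra}\optadv-O(\sqrt{\kappa T}).
\]
\item[(iv)] In the stochastic setting, we have $\overline V=\tO(\sqrt{\kappa T})$ and $\Rew\ge\optstoc-O(\sqrt{\kappa T})$.
\end{enumerate}
\end{theorem}

For primal regret $R=\sqrt{\kappa T}$, parts (iii) and (iv) imply the bounds of \cite[Theorems 7.1--7.3]{bcc}, without the factors $m^2/\rho$ and $m^2/\rho^2$. By part (i) and Proposition~\ref{prop:opt}, the same algorithm has the optimal competitive ratio on every finite problem with $\rho(\cG)>0$. By part (ii), its violations are sublinear on every finite problem on which any algorithm achieves this.

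\section{Applications}

We specialize the result to multi-armed bandits with general constraints.

\begin{corollary}\label{cor:mab}
If $|\cX|=K$, Theorems~\ref{thm:block} and~\ref{thm:main} hold with $\kappa=O(K\ln(KT/\delta))$. They also hold against adaptive adversaries, with all baselines computed on the realized inputs.
\end{corollary}

\begin{proof}
Tuned for horizon $s$, Exp3.P has regret $O(\sqrt{sK\ln(K/\delta')})$ with probability $1-\delta'$ against adaptive adversaries \cite[Section 3.2]{bubeck}. Padding with zero utilities gives the same bound on any one prefix. A union bound over prefixes and the doubling trick yield Assumption~\ref{ass:primal}, and we may take $\kappa\ge\ln(12KT/\delta)$. Appendix~\ref{app:framework} shows that the clean event then holds for all comparators at once, also against adaptive adversaries. On that event our arguments are deterministic.
\end{proof}

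\begin{remark}
With $\delta=1/T$, the corollary matches both parts of Theorem~\ref{thm:lower} up to logarithmic factors. We do not show that the dependence on $K$ is optimal. If the $\sqrt T$ guarantees are required only against oblivious adversaries, our results place the best exponent in Theorem~\ref{thm:main}(i) between $3/4$ and $5/6$, and we leave its value open.
\end{remark}

\appendix

\section{Omitted Proofs from Section~\ref{sec:bobw}}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
A strategy attaining $\ra$ has margin at least $\ra$ on every average of the inputs, so $\rh\ge\ra$. Now let $\rh\ge0$ and fix $(f,g)$ in the hull. Put weight $\rh/(1+\rh)$ on a maximizer of $f$, and the rest on a strategy with $g\le-\rh$. The mixture is feasible, which proves the bound on $\ah$.

For the second claim, fix $(f,g)\in\operatorname{conv}\cG$ and draw the inputs i.i.d.\ from a distribution on $\cG$ with this mean. Let $\xi_T$ be the expected empirical distribution of the decisions. Since $x_t$ is independent of $(f_t,g_t)$, we have $\E[\Rew]=Tf(\xi_T)$ and $g(\xi_T)\le o(1)$. By compactness, $(\xi_T)$ has limit points, and all of them satisfy $g\le0$. Hence $\rho(\cG)\ge0$.

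For $\alpha\in(\alpha(\cG),1]$, choose $(f,g)$ with $v:=\max\{f(\xi):g(\xi)\le0\}<\alpha\max_xf(x)$. Then $\E[\Rew]\le Tv+o(T)$, whereas $\E[\optadv]\ge T\max_xf(x)$. So some realized sequence has the stated gap.
\end{proof}

Theorem~\ref{thm:lower} needs two lemmas. The first lets a mixed strategy over few actions encode an integer that can be compared with any other integer.

\begin{lemma}\label{lem:compare}
Let $M=2^b$. There are a set $\Omega$ of size $O(b^4)$, distributions $\phi_a\in\Delta(\Omega)$, and functions $u_a:\Omega\to[-1,1]$, for $a\in\{0,\dots,M-1\}$, with the following property. The mean $\E_{w\sim\phi_a}[u_{a'}(w)]$ is zero if $a=a'$. Otherwise it has the sign of $a-a'$ and absolute value at least $1/(2b)$.
\end{lemma}

\begin{proof}
Let $Q=16b^3$. Give each binary string $v$ of length less than $b$ a vector $\chi(v)\in\{\pm1\}^Q$, so that $|\ip{\chi(v)}{\chi(v')}|\le Q/(2b)$ for $v\ne v'$. Random vectors work with positive probability: there are fewer than $2^{2b-1}$ pairs, and by Hoeffding's inequality each fails with probability at most $2e^{-2b}$.

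Write $a[i]$ for the $i$-th most significant bit of $a$, and $a[{<}i]$ for the string of earlier bits. Let $\Omega=\{1,\dots,b\}\times\{1,\dots,Q\}\times\{\pm1\}\times\{0,1\}$. Under $\phi_a$, draw $(i,r)$ uniformly and output $(i,r,\chi_r(a[{<}i]),a[i])$. Set
\[
u_{a'}(i,r,s,z)=s\,\chi_r(a'[{<}i])\,(z-a'[i]).
\]
Then
\[
\E_{w\sim\phi_a}[u_{a'}(w)]=\frac1b\sum_{i=1}^b\frac{\ip{\chi(a[{<}i])}{\chi(a'[{<}i])}}Q\,\big(a[i]-a'[i]\big).
\]
If $a=a'$, all terms vanish. Otherwise, the terms before the first differing bit vanish, the term at that bit equals $\operatorname{sign}(a-a')$, and the later terms total at most $1/2$ in absolute value.
\end{proof}

\paragraph{The market.}
For a large integer $b$, set
\[
M=2^b,\quad d=6b,\quad\gamma=\frac1{4d^2bM},\quad
N=\Big\lfloor\frac{M^2}{96b}\Big\rfloor,\quad
\nu=\Big\lfloor\frac1{10\gamma^2}\Big\rfloor,\quad\tau=N\nu.
\]
Thus $\gamma=\Theta(M^{-1}b^{-3})$ and $\tau=\Theta(M^4b^5)$. Draw the following objects independently.
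\begin{itemize}
\item A walk $P_1,\dots,P_N$ on $\{0,\dots,M-1\}^d$. Its coordinates start at $M/2$ and take independent uniform $\pm1$ steps. The whole walk is frozen once a coordinate reaches $0$ or $M-1$. The \emph{prices} $p_k=P_k/(dM)$ form a martingale.
\item A uniform sign $\theta(a)$ for each grid point $a$.
\item Noise variables $\zeta_1,\dots,\zeta_\tau$ with density $\cos^2(\pi z/2)$ on $[-1,1]$.
\end{itemize}
Add to $\Omega$ an \emph{idle} symbol on which every $u_a$ is zero. A \emph{market action} is a tuple $(e,w,s,c)\in\{1,\dots,d\}\times\Omega\times\{\pm1\}^2$, so there are $O(b^5)$ of them.

The steps $1,\dots,\tau$ are divided into $N$ consecutive stages of length $\nu$. At a step $r$ of stage $k$, the cost for constraint $i\in\{0,\dots,d\}$ is
\[
h_{r,i}(e,w,s,c)=\big(p_{k,e}-\mathbf 1[i=e]\big)\,u_{P_{k,e}}(w)+\gamma\,\mathbf 1[s\ne\theta(P_k)]+c\,\zeta_r.
\]
We have $|h_{r,i}|\le3$. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_d)$,
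\begin{equation}\label{eq:market}
\ip\lambda{h_r(e,w,s,c)}=(p_{k,e}-\lambda_e)\,u_{P_{k,e}}(w)+\gamma\,\mathbf 1[s\ne\theta(P_k)]+c\,\zeta_r.
\end{equation}
Let $\lambda^*$ be the probability vector with $(\lambda^*_1,\dots,\lambda^*_d)=p_N$.

\begin{lemma}\label{lem:market}
(a) For every realization and every $h\in\operatorname{conv}\{h_1,\dots,h_\tau\}$, some strategy $\xi$ has $h(\xi)\le0$.

(b) Suppose that a learner chooses market actions $y_1,y_2,\dots$, observes $h_r(y_r)$ after step $r$, and stops after an adaptively chosen number $\sigma\le\tau$ of steps. Then
\[
\E\sum_{r\le\sigma}\ip{\lambda^*}{h_r(y_r)}\ge\frac\gamma4\,\E[\sigma]-\frac1\gamma.
\]
\end{lemma}

\begin{proof}
(a) By the minimax theorem, it suffices to find for each $\lambda$ one strategy that makes the mean of \eqref{eq:market} nonpositive at every step. Let $a_e$ be an element of $\{0,\dots,M-1\}$ nearest to $dM\lambda_e$, and let $a=(a_1,\dots,a_d)$. Draw $e$ and $c$ uniformly, draw $w\sim\phi_{a_e}$, and set $s=\theta(a)$. The noise term has mean zero for every value of $\zeta_r$.

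If $a_e=P_{k,e}$, coordinate $e$ contributes zero to the mean of the first term. Otherwise $dM\lambda_e-P_{k,e}$ has the sign of $a_e-P_{k,e}$ and absolute value at least $1/2$. By Lemma~\ref{lem:compare}, coordinate $e$ then contributes at most
\[
-\frac1d\cdot\frac1{2dM}\cdot\frac1{2b}=-\gamma.
\]
So if $a\ne P_k$, the first term pays for the second. If $a=P_k$, both have mean zero.

(b) Let step $r$ belong to stage $k$. The event $\{\sigma\ge r\}$ and the action $y_r$ are determined by $P_1,\dots,P_k$, the signs $\theta$, the noise $\zeta_1,\dots,\zeta_{r-1}$, and the learner's coins. Given these, $p_k-p_N$ and $\zeta_r$ have mean zero. By \eqref{eq:market}, the expectation in the lemma is $\gamma$ times the expected number of \emph{mistakes}, that is, steps with $s\ne\theta(P_k)$.

Call stage $k$ \emph{new} if $P_k\notin\{P_1,\dots,P_{k-1}\}$. By the maximal Hoeffding inequality, the walk is frozen with probability at most $2de^{-M^2/(32N)}\le12be^{-3b}$. Without freezing, two given positions coincide with probability at most $2^{-d}$. The expected number of stages that are not new is therefore at most
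\[
N\big(12be^{-3b}+N^22^{-d-1}\big)\le\tfrac18+\tfrac12<1.
\]

Make the learner finish the last stage it starts, which adds at most $\nu$ mistakes. Condition on its coins, on $P_1,\dots,P_k$, and on all observations before stage $k$. Suppose that the stage is started and new. Then $\theta(P_k)$ is uniform. Whatever the action, its two values give observations equivalent to two translates of the noise, at distance $\gamma$.

Let $\psi$ be the square root of the noise density. The Hellinger affinity of the two translates is
\[
1-\frac12\int\big(\psi(z-\gamma)-\psi(z)\big)^2dz
\ \ge\ 1-\frac{\gamma^2}2\int\psi'(z)^2dz
\ =\ 1-\frac{\pi^2\gamma^2}8.
\]
Integrating one observation at a time, the two laws of the transcript of the stage have affinity at least $1-\nu\pi^2\gamma^2/8\ge7/8$. Their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$. Each step of the stage is thus a mistake with probability at least $1/4$.

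At least $\sigma/\nu$ stages are started. The expected number of mistakes is therefore at least $\frac\nu4(\E[\sigma]/\nu-1)-\nu\ge\E[\sigma]/4-2\nu$. Finally, $2\nu\gamma\le1/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both constructions use $b\le\log_2T$. By duplicating actions and constraints, we may fix $K=O(\log^5T)$ and $m=O(\log T)$ independently of $b$. Both have an action $\star$ with reward $1$ and all costs equal to $1$. All other actions have reward $0$.

(a) Take the smallest $b$ with $\tau\ge T$, so that $\gamma=\widetilde\Theta(T^{-1/4})$. In round $t$, market actions cost $-1/7+h_t/4$. By Lemma~\ref{lem:market}(a), every realization has $\rh\ge1/7$. Also $\optadv=T$, and $\Rew$ counts the plays of $\star$. Put $G=T/8-\E[\Rew]\le B$.

Regard each play of $\star$ as a market step with the idle symbol, whose observation is discarded. These steps contribute at most $\gamma\E[\Rew]$ to the expectation in Lemma~\ref{lem:market}(b). Applying the lemma with $\sigma=T$ gives
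\begin{align*}
B\ge\E\sum_{t\le T}\ip{\lambda^*}{g_t(x_t)}
&\ge\frac87\E[\Rew]-\frac T7+\frac14\Big(\frac{\gamma T}4-\frac1\gamma-\gamma\E[\Rew]\Big)\\
&=\frac{\gamma T}{32}-\Big(\frac87-\frac\gamma4\Big)G-\frac1{4\gamma}.
\end{align*}
Hence $3B\ge\gamma T/32-1/(4\gamma)=\widetilde\Omega(T^{3/4})$.

(b) Take the smallest $b$ with $\gamma\tau\ge256B$. Then $\gamma=\widetilde\Theta(B^{-1/3})$, and $1/\gamma\le B$ for large $T$. Add an action whose costs all equal $-1/7$. The market advances only when it is used: after $r-1$ market plays, market actions cost $-1/7-\gamma/32+h_r/4$. Let $t_0$ be the round of the $\tau$-th market play, or $T$ if there is none. After round $t_0$, all actions have reward $0$ and costs $-1$.

Every realization has $\ra\ge1/7$, $\rh\ge1/7+\gamma/32$ and $\optadv=t_0$. Let $\sigma$ be the number of market plays up to $t_0$, and put $G=\E[t_0/8-\Rew]\le B$. The other actions reveal nothing about the market, so Lemma~\ref{lem:market}(b) gives
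\[
B\ge\E\sum_{t\le t_0}\ip{\lambda^*}{g_t(x_t)}
\ge-\frac87G-\frac\gamma{32}\E[\sigma]+\frac\gamma{16}\E[\sigma]-\frac1{4\gamma}
\ge-\frac87G+\frac\gamma{32}\E[\sigma]-\frac B4.
\]
This has two consequences. First, $G\ge-2B$. Second, $\E[\sigma]\le128B/\gamma\le\tau/2$. By Markov's inequality, $\sigma<\tau$ with probability at least $1/2$, so $\E[t_0]\ge T/2$. Since $\rh/(1+\rh)\ge1/8+\gamma/64$, we conclude that
\[
\E\Big[\frac\rh{1+\rh}\optadv-\Rew\Big]\ge G+\frac\gamma{64}\E[t_0]\ge\frac{\gamma T}{128}-2B.\qedhere
\]
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:framework}}\label{app:framework}

\paragraph{The clean event.}
Fix a safe strategy $\xi$, if one exists. For a round $t$ in epoch $j$ of Algorithm~1, write $o(t)=o_j$. Let $S_t=1$ if the round goes to an instance of $\Static$, and $S_t=0$ otherwise. The clean event consists of those of the following statements that apply.
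\begin{enumerate}
\item[(E1)] Every copy of $\AlgP$ satisfies the bound of Assumption~\ref{ass:primal}.
\item[(E2)] In the stochastic setting, $\sum_tf_t(\xi)\ge T\bar f(\xi)-R$. Moreover, for each copy of $\AlgP$ run by $\Static$ at scale $\Lambda$, all partial sums of $\ip{\lambda_s}{g_s(\xi)}$ over its rounds are at most $2\Lambda R$.
\item[(E3)] Every epoch has $n_j\le4n$, and every epoch of full length has $n_j\ge n$.
\item[(E4)] For each $k\le T$, the sum of $\big(1-(1+o(t))S_t\big)f_t(\xi)$ over the epochs that use $\Static_k$ is at most $2^kR$.
\item[(E5)] All partial sums over the rounds of the epochs of $X_t=\big(1-(1+1/o(t))(1-S_t)\big)f_t(x^*)$ are at most $2\eps T$.
\end{enumerate}
At most $T$ copies of $\AlgP$ are used, so (E1) fails with probability at most $\delta/2$. The other statements comprise at most $6T$ events, and we check that each fails with probability at most $e^{-\kappa}\le\delta/(12T)$.

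For (E2) and (E4), this is the maximal Azuma--Hoeffding inequality. The coin of a round is independent of its input given the past, and the increments lie in intervals of length $1$, $2\Lambda$ and $2^k$, respectively. For (E3), the count in a full epoch is binomial with mean in $[2n,2n+1]$. By Chernoff's bound, each tail has probability at most $e^{-n/5}\le e^{-\kappa}$.

For (E5), we have $X_t\le1$, with conditional mean zero and conditional variance at most $1/o(t)\le1/q$. Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp(\eps^4\sum_{s\le t}X_s-\eps^8t/q)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\kappa}$ all partial sums are at most $\eps^4T/q+\kappa/\eps^4=\eps T+\eps^2T$.

These arguments remain valid against an adaptive adversary if $\xi$ and $x^*$ are replaced by a fixed action. If $|\cX|=K$ and $\kappa\ge\ln(12KT/\delta)$, we can require (E4) and (E5) for every action. By linearity, they then hold for any $\xi$ and $x^*$ chosen in hindsight.

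\begin{proof}[Proof of Lemma~\ref{lem:static}]
Before a failure, $U_{s,i}\le H\ln(mA_s^2)\le H\ln(m(45T)^2)$. The round of the failure adds at most $1$. This proves the first claim.

Write $\mathrm{Reg}_s=\sum_{r\le s}(f_r(\xi)-f_r(x_r))$, where $f_r$ is the possibly rescaled reward. By (E1), the copy of $\AlgP$ at scale $\Lambda$ has Lagrangian regret at most $3\Lambda R$. The sum of $\ip{\lambda_r}{g_r(\xi)}$ over its rounds is nonpositive in the adversarial setting, and at most $2\Lambda R$ in the stochastic setting by (E2). The scales used up to round $s$ sum to at most $4A_s$. Therefore
\begin{equation}\label{eq:primal}
\mathrm{Reg}_s+\sum_{r\le s}\ip{\lambda_r}{g_r(x_r)}\le20RA_s.
\end{equation}

Next, $e^z\le1+z+z^2$ and $\|\lambda_r\|_1\le A_{r-1}$ give
\[
\ip{\lambda_r}{g_r(x_r)}\ge H\,\frac{\Phi_r-\Phi_{r-1}}{A_{r-1}}-\frac{A_{r-1}}H.
\]
Let $\Gamma_r=A_r+\Phi_r/A_r$. Either $A_r=A_{r-1}$ or $\Phi_r=A_r^2$, and in both cases
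\[
\frac{\Phi_r-\Phi_{r-1}}{A_{r-1}}=\Gamma_r-\Gamma_{r-1}+\frac{(A_r-A_{r-1})^2}{A_{r-1}}.
\]
We sum over $r$ and use $\Gamma_0=2$, $\Gamma_s\ge A_s$ and $T/H\le R$. This gives
\[
\sum_{r\le s}\ip{\lambda_r}{g_r(x_r)}\ge22R(A_s-2)-RA_s.
\]
Together with \eqref{eq:primal}, we obtain $\mathrm{Reg}_s+RA_s\le44R$. This bounds the regret. Since $\mathrm{Reg}_s\ge-T$, it also gives $A_s\le44+T/R\le45T$, so there is no failure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
On a block without failure, $\Psi$ increases by at most $(1+\eps)n_j$. So $\Psi\le H'+2T$ at the start of every block, which implies $U_i\le H'\ln(3mT)$. The current block adds at most $4n\le H'$. This proves the first claim.

Let $F$ and $G$ be the total reward and the total cost vector on $I_j$. Since $|G_i|/H'\le n_j/H'\le\eps/2$, the increase of $\Psi$ is
\[
H'\sum_i\lambda_i\big(e^{G_i/H'}-1\big)\le\ip\lambda G+\tfrac12\|\lambda\|_1\eps n_j.
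\]
Since $n_j\ge16\kappa/\eps^2$, we have $\sqrt{\kappa n_j}\le\eps n_j/4$. By (E1) and the assumption on $\xi$,
\[
F-\ip\lambda G\ge\sum_{t\in I_j}f_t(\xi)+\|\lambda\|_1\eps n_j-\tfrac14(1+2\|\lambda\|_1)\eps n_j.
\]
When we combine the two bounds, the terms in $\|\lambda\|_1$ cancel. Hence $Z_j\ge\sum_{t\in I_j}f_t(\xi)-\eps n_j/4$.

For \eqref{eq:blockgain}, let $(f,g)$ be the average input on $I_j$. By Definition~\ref{def:hull}, there is a $\xi_1$ with $g(\xi_1)\le0$ and $f(\xi_1)\ge\ah f(x^*)$, and there is a $\xi_2$ with $g(\xi_2)\le-\rh$. Apply the previous bound to $\xi=(1-\eps/\rh)\xi_1+(\eps/\rh)\xi_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
The modified costs lie in $[-1,1]$. On each full block, the strategy $\xi_1$ above has average modified cost at most $-\eps_0$. Lemma~\ref{lem:block} gives $Z_j\ge\ah\sum_{t\in I_j}f_t(x^*)-\eps_0n$, so there is no failure. We apply \eqref{eq:net} and discard the last partial block to get
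\[
\Rew\ge\ah\optadv-\eps_0T-n-H'.
\]
The true violations are at most $2\eps_0T+O(H'\log(mT))$. It remains to note that $n\le H'=O(\kappa/\eps_0^3)=O(\eps_0T)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:self}}

\begin{proof}
The choice of parameters and $\eps\le1/400$ give
\begin{equation}\label{eq:params}
qT=R,\qquad n\le17\eps R,\qquad H'\le136R,\qquad qW\le R,\qquad W\ge12R.
\end{equation}
Since $o_j\ge q$, for every $j$ we also have
\begin{equation}\label{eq:length}
\ell_j\le3n(1+o_j)/o_j\le6n/q\le102\eps T.
\end{equation}

\textbf{Step 1.} Fix $j\le J$. There is no failure in epoch $j$, so $-2\eps n_j\le C_j\le n_j$. Thus $|C_j|/o_j\le4n/o_j\le2\ell_j$, and $|D_j|\le3\ell_j\le W$.

Taking the maximum with $q$ matters only when $D_j<0$. In that case it raises the odds by at most $q(1-e^{D_j/W})\le q|D_j|/W$. Using $e^z\le1+z+z^2$, we get
\[
W(o_{j+1}-o_j)\le o_jD_j+\frac{o_jD_j^2}W+q|D_j|.
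\]
By \eqref{eq:params} and \eqref{eq:length}, $o_jD_j^2/W\le27n(1+o_j)\ell_j/W\le2q(1+o_j)\ell_j$. Hence
\[
W(o_{j+1}-o_j)\le C_j-o_jY_j+5q(1+o_j)\ell_j.
\]

\textbf{Step 2.} We sum this inequality and use $Wo_1\le R$. For every $J'\in\{0,\dots,J\}$,
\[
\sum_{j\le J'}(C_j-o_jY_j)\ge Wo_{J'+1}-6R(1+\bar o).
\]
Taking $J'=J$ proves (a).

Now choose $J'$ with $o_{J'+1}=\bar o$. The left-hand side is at most $N_{\mathtt B}$, so $N_{\mathtt B}\ge W\bar o/2-6R$. Since $\eps W/2=200R/\eps\ge200R$, the first part of (b) follows. The second part follows from $N_{\mathtt B}\le T$.

Finally, the update gives $D_j\le W\ln(o_{j+1}/o_j)$. Hence $\sum_{j\le J}D_j\le W\ln(\bar o/q)\le4W\ln(1/\eps)$, which is (c).
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (iii), let $\xi$ put weight $\ra/(1+\ra)$ on $x^*$ and the rest on a strategy attaining $\ra$. For (iv), let $\xi$ attain $\optstoc$. In both cases $\xi$ is safe. We work on the clean event, so Lemma~\ref{lem:self} applies by (E3).

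\medskip\noindent\textbf{Violations.}
Since $\bar o\le1/\eps$, only $O(\log T)$ instances of $\Static$ are used, and there are at most two instances of $\Block(\eps)$. By Lemmas~\ref{lem:static} and~\ref{lem:block}, together they contribute $\tO(R)$ at all times.

In case (i), $\Block(\eps)$ never fails. In cases (iii) and (iv), $\Static$ never fails. So in these cases there is no second failure, and $\overline V=\tO(R)$. In case (ii), the rounds after a second failure add $\tO(\kappa^{1/4}T^{3/4})$ by Theorem~\ref{thm:block}.

\medskip\noindent\textbf{Reward in (i) and (ii).}
Suppose that $\rh\ge\eps$, and let $t_J$ be the last round of epoch $J$, with $t_J=0$ if $J=0$. By \eqref{eq:blockgain} and $\beta\le1$,
\[
C_j\ge\beta\sum_{t\in I_j}f_t(x^*)-2\eps n_j\qquad(j\le J).
\]
Also $(1+1/o_j)n_j\le2\ell_j$ by (E3). Hence (E5) gives
\[
\sum_{j\le J}(1+1/o_j)\,C_j\ge\beta\sum_{t\le t_J}f_t(x^*)-6\eps T.
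\]
By \eqref{eq:net} and Lemma~\ref{lem:self}(c), the reward up to round $t_J$ is at least
\begin{align*}
\sum_{j\le J}(Y_j+C_j)-H'
&=\sum_{j\le J}(1+1/o_j)\,C_j-\sum_{j\le J}D_j-H'\\
&\ge\beta\sum_{t\le t_J}f_t(x^*)-O\big(\eps T\log(1/\eps)\big).
\end{align*}
Epoch $J+1$ has at most $102\eps T$ rounds by \eqref{eq:length}. Any later rounds are played by $\Block(\eps)$ alone. By \eqref{eq:net} and \eqref{eq:blockgain}, it earns at least $\beta$ times the reward of $x^*$ on those rounds, minus $\eps T+n+H'$. Altogether $\Rew\ge\beta\optadv-\tO(\eps T)$, which is (i).

Proposition~\ref{prop:opt} gives $\beta\ge\rh/(1+\rh)-\eps$, so (ii) follows when $\rh\ge\eps$. When $0\le\rh<\eps$, the target in (ii) is at most $\eps T$ and there is nothing to prove.

\medskip\noindent\textbf{Reward in (iii) and (iv).}
Here only $\Block$ can fail. Set $o(t)=0$ and $S_t=1$ on the rounds after such a failure. Multiply the bound of Lemma~\ref{lem:static} for $\Static_k$ by $2^k$, and add (E4). The values $2^k$ in use sum to at most $4(1+\bar o)$, so
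\[
\sum_t(1+o(t))\,S_tf_t(x_t)\ge\sum_tf_t(\xi)-180R(1+\bar o).
\]
By \eqref{eq:length} and \eqref{eq:params}, $o_{J+1}\ell_{J+1}\le3n(1+\bar o)\le R(1+\bar o)$. Therefore
\[
\sum_to(t)\,S_tf_t(x_t)\le\sum_{j\le J}o_jY_j+R(1+\bar o).
\]
By \eqref{eq:net}, $\Block$ earns at least $\sum_{j\le J}C_j+\eps N_{\mathtt B}-H'$. We combine these three bounds and apply parts (a) and (b) of Lemma~\ref{lem:self}:
\begin{align*}
\Rew&\ge\sum_tf_t(\xi)-181R(1+\bar o)+\sum_{j\le J}(C_j-o_jY_j)+\eps N_{\mathtt B}-H'\\
&\ge\sum_tf_t(\xi)-187R(1+\bar o)+200R\,\bar o-R-136R\\
&\ge\sum_tf_t(\xi)-324R.
\end{align*}
In case (iii), $\sum_tf_t(\xi)\ge\frac\ra{1+\ra}\optadv$. In case (iv), $\sum_tf_t(\xi)\ge\optstoc-R$ by (E2). This completes the proof.
\end{proof}

\end{document}
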